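# A Short Proof of the Borwein–Fitzpatrick–Giles Theorem on Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a real normed linear space with uniformly Gâteaux differentiable norm, the negative of the distance to a non-empty closed set is regular off the set. At those points the Clarke and Michel–Penot subdifferentials coincide and are generated by derivatives of the norm at almost closest points. We derive this theorem of Borwein, Fitzpatrick and Giles from one estimate, which compares a difference quotient with a penalized supremum. No continuity property of the derivative of the norm is used. We add short proofs of their differentiability criterion for an extremal direction at which the norm is smooth, and of their convexity criterion in Banach spaces with rotund dual.

**Résumé.** Pour une norme uniformément Gâteaux-différentiable, nous donnons une preuve courte du théorème de Borwein, Fitzpatrick et Giles sur les sous-différentiels de la distance à un fermé non vide, en dehors de celui-ci.

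## 1. Introduction

Throughout, $X$ is a real normed linear space. The *distance function* of a non-empty closed set $K\subset X$ is the 1-Lipschitz function
$$\phi(x)=\inf_{v\in K}\|x-v\|.$$

For a real function $\psi$ on $X$, we write $\psi'_+(x)(y)$ for the limit of $(\psi(x+ty)-\psi(x))/t$ as $t\to0^+$, and $\psi'(x)(y)$ for the two-sided limit, when these exist. For locally Lipschitz $\psi$, the generalized directional derivatives of Clarke [3] and of Michel and Penot [9] are
$$\psi^\circ(x)(y)=\limsup_{z\to x,\ t\to0^+}\frac{\psi(z+ty)-\psi(z)}{t},$$
$$\psi^\diamond(x)(y)=\sup_{h\in X}\,\limsup_{t\to0^+}\frac{\psi(x+th+ty)-\psi(x+th)}{t}.$$
The *subdifferentials* $\partial^\circ\psi(x)$ and $\partial^\diamond\psi(x)$ consist of the $f\in X^*$ majorized by $\psi^\circ(x)$ and by $\psi^\diamond(x)$, respectively. Evidently $\psi^\diamond\le\psi^\circ$, and shifting $z$ by $ty$, or $h$ by $y$, gives
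$$(-\psi)^\circ(x)(y)=\psi^\circ(x)(-y),\qquad(-\psi)^\diamond(x)(y)=\psi^\diamond(x)(-y).\tag{1}$$
We call $\psi$ *regular* at $x$ if $\psi'_+(x)$ exists and equals $\psi^\circ(x)$. We call it *quasi-differentiable* at $x$ if $\psi'_+(x)$ exists and is the support function of a weak\* closed convex set.

For $w\ne0$, the symbol $f_w$ denotes a functional with $\|f_w\|=1$ and $f_w(w)=\|w\|$. Where the norm is Gâteaux differentiable, $f_w$ is its derivative.

The central result of Borwein, Fitzpatrick and Giles [1, Theorem 8] identifies both subdifferentials of $\phi$ off $K$ when the norm is uniformly Gâteaux differentiable. Our main purpose is to give a simpler proof of it, in Section 2. As there, we assume neither completeness nor the existence of closest points, and our only outside tools are the Banach–Alaoglu and separation theorems. Sections 3 and 4, which are independent of Section 2, treat Theorems 1 and 14 of [1]. None of the theorems is new; the contribution lies in the proofs.

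## 2. The Subdifferentials of a Distance Function Through a Penalized Supremum

The norm is *uniformly Gâteaux differentiable* if, for each $y\in X$,
$$\frac{\|w+ty\|-\|w\|}{t}\to f_w(y)\quad\text{as }t\to0,\ \text{uniformly for }\|w\|=1.$$
For such norms Zajíček [13] showed that $\phi$ has right-hand derivatives off $K$, concave in the direction. Regularity of $-\phi$ and the description of the subdifferentials were added in [1], and Wu and Ye [12] give further equivalences in this setting.

The proof in [1] is of the type familiar from Danskin's theorem [4]. It selects a sequence realizing a Clarke limit, almost closest points for that sequence, and a further minimizing sequence at $x$. It then transports derivatives of the norm between base points by two uniform continuity properties of $w\mapsto f_w(y)$, quoted from [13] as its Lemma 7.

We replace these steps by comparing two functions. Fix $y\in X$. For $z\notin K$, $v\in K$ and $t>0$, put
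$$e(z,v)=\|z-v\|-\phi(z)\ge0,$$
$$D(z,t)=\frac{\phi(z)-\phi(z-ty)}{t},\qquad G(z,t)=\sup_{v\in K}\Big\{f_{z-v}(y)-\frac{e(z,v)}{t}\Big\}.$$
By inspection, **$D$ is continuous in $z$ and $G$ is non-decreasing in $t$.** The next lemma lets us use both properties.

**Lemma 1.** *Suppose that the norm is uniformly Gâteaux differentiable, and let $r>0$. There is a function $\omega$, with $\omega(t)\to0$ as $t\to0^+$, such that*
$$|D(z,t)-G(z,t)|\le\omega(t)\qquad\text{whenever }\phi(z)\ge r\text{ and }t>0.$$

*Proof.* Put
$$\omega(t)=\sup_{\|w\|\ge r}\Big|\frac{\|w\|-\|w-ty\|}{t}-f_w(y)\Big|.$$
Dividing $w$ and $t$ by $\|w\|$ shows that $\omega(t)\to0$. By the definition of $\phi(z-ty)$,
$$D(z,t)=\sup_{v\in K}\Big\{\frac{\|z-v\|-\|z-v-ty\|}{t}-\frac{e(z,v)}{t}\Big\}.$$
Since $\|z-v\|\ge r$, each term here is within $\omega(t)$ of the corresponding term of $G(z,t)$. ∎

**Theorem 2** ([1, Theorem 8]). *Let $X$ have uniformly Gâteaux differentiable norm, let $\phi$ be the distance function of a non-empty closed set $K$, and let $x\in X\setminus K$.*

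(i) *For every $y\in X$, the derivative $\phi'_+(x)(y)$ exists and*
$$-\phi'_+(x)(y)=(-\phi)^\diamond(x)(y)=(-\phi)^\circ(x)(y).$$
*The function $-\phi$ is regular and quasi-differentiable at $x$.*

(ii) *The sets $\partial^\circ\phi(x)$ and $\partial^\diamond\phi(x)$ coincide. They equal the weak\* closed convex hull of the weak\* cluster points of either of the following families:*

- (a) *$f_{z-u}$, as $z\to x$ and $\|z-u\|\to\phi(x)$ with $u\in K$;*
- (b) *$f_{x-v}$, as $\|x-v\|\to\phi(x)$ with $v\in K$.*

*Proof.* Fix $y$ and apply Lemma 1 with $r=\phi(x)/2$. Let $a(y)$ be the upper limit of $f_{z-u}(y)$ in (a), and $b(y)$ that of $f_{x-v}(y)$ in (b). We show that
$$\max\{a(y),\phi^\circ(x)(y)\}\le\liminf_{t\to0^+}D(x,t)\le\limsup_{t\to0^+}D(x,t)\le\min\{b(y),\phi^\diamond(x)(y)\}.\tag{2}$$

For the first inequality, fix $t>0$. For $z$ near $x$, $u\in K$ and $0<s\le t$, the definition and monotonicity of $G$, together with the lemma, give
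$$f_{z-u}(y)-\frac{e(z,u)}{t}\le G(z,t)\le D(z,t)+\omega(t),$$
$$D(z,s)-\omega(s)\le G(z,s)\le G(z,t)\le D(z,t)+\omega(t).$$
Let $z\to x$, with $\|z-u\|\to\phi(x)$ in the first line and $s\to0^+$ in the second. Then $e(z,u)\to0$, and the upper limit of $D(z,s)$ is $\phi^\circ(x)(y)$. So both $a(y)$ and $\phi^\circ(x)(y)$ are at most $D(x,t)+\omega(t)$. Now let $t\to0^+$.

For the last inequality, taking $h=-y$ in the definition of $\phi^\diamond$ gives $\limsup_{t\to0^+}D(x,t)\le\phi^\diamond(x)(y)$. Also, for each $\delta>0$, the terms of $G(x,t)$ with $e(x,v)\ge\delta$ are at most $\|y\|-\delta/t$, which tends to $-\infty$. Hence
$$\limsup_{t\to0^+}D(x,t)=\limsup_{t\to0^+}G(x,t)\le\sup\{f_{x-v}(y):v\in K,\ e(x,v)<\delta\},$$
and the right side tends to $b(y)$ as $\delta\to0^+$. This proves (2).

Since $b\le a$ and $\phi^\diamond\le\phi^\circ$, all the quantities in (2) are equal:
$$-\phi'_+(x)(-y)=\phi^\diamond(x)(y)=\phi^\circ(x)(y)=a(y)=b(y).\tag{3}$$
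With (1), this gives the identities in (i), regularity, and $\partial^\circ\phi(x)=\partial^\diamond\phi(x)$.

Finally, let $C$ be the set of cluster points in (a) or in (b). Every $f\in C$ satisfies $f(y)\le\phi^\circ(x)(y)$, by (3). Equality holds for any weak\* cluster point of a sequence realizing the upper limit $a(y)$ or $b(y)$, respectively, and such a point exists by the Banach–Alaoglu theorem. Thus $\phi^\circ(x)$ is the support function of $C$. By separation, the weak\* closed convex hull of $C$ is $\partial^\circ\phi(x)$. By (3), $(-\phi)'_+(x)$ is then the support function of $-\partial^\circ\phi(x)$, so $-\phi$ is quasi-differentiable at $x$. ∎

The last paragraph applies whether cluster points are taken along nets or along sequences. Formula (3) also shows that the one-sided derivatives of $\phi$ at $x$ along $y$ are the lower and upper limits of $f_{x-v}(y)$ in (b). So, in this setting, $\phi'(x)(y)$ exists exactly when $f_{x-v}(y)$ converges, as in [1, Corollary 9].

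Two ingredients of the proof are known. Obtaining regularity from almost monotone difference quotients is standard for convex functions and their relatives; compare [10]. The limit of the penalized supremum at the fixed point $x$ is the directional derivative of the supremum functional; see Cárcamo, Cuevas and Rodríguez [2, Theorem 2.1], who credit Römisch for the case of the infimum.

One could also move the base point by [2, Corollary 2.1], or by Clarke's chain rule [3]. Either route needs uniform control of $f_{z-v}(y)-f_{x-v}(y)$ over $v\in K$, which brings back the continuity lemma of [1]. The simplification here is to return from $G$ to $D$ *before* letting $z\to x$. Derivatives of the norm at different points are then never compared, and families (a) and (b) are handled in the same chain of inequalities.

## 3. Gâteaux Differentiability from an Extremal Direction

For an arbitrary real function $\psi$ on $X$, the modified Lipschitz constant of [1] is
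$$P_\psi(x)=\sup_{\|y\|=1}\,\sup_{h\in X}\,\limsup_{t\to0^+}\frac{\psi(x+th+ty)-\psi(x+th)}{t}.$$
The following theorem is the Gâteaux counterpart of a result of Fitzpatrick [7]. We use the same comparison points as [1], and only shorten the argument by taking limits successively. For Lipschitz functions the resulting squeeze is classical: it occurs in the proof of Figiel's theorem [6], and in [8, Section 3.1], where it is credited to Crandall.

**Theorem 3** ([1, Theorem 1]). *Suppose that $\|y_0\|=1$, that the norm is Gâteaux differentiable at $y_0$, and that $\psi'(x)(y_0)$ exists and equals $P=P_\psi(x)$. Then $\psi$ is Gâteaux differentiable at $x$, with derivative $Pf_{y_0}$.*

*Proof.* Put $Q_t(y)=(\psi(x+ty)-\psi(x))/t$. Rescaling $t$ in the definition of $P$ gives
$$\limsup_{t\to0^+}\,[Q_t(u)-Q_t(w)]\le P\|u-w\|\qquad(u,w\in X).$$
For $\lambda>0$ we have $Q_t(\pm\lambda y_0)\to\pm\lambda P$. Taking $(u,w)=(\lambda y_0,y)$ and then $(u,w)=(y,-\lambda y_0)$, we obtain
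$$P(\lambda-\|\lambda y_0-y\|)\le\liminf_{t\to0^+}Q_t(y)\le\limsup_{t\to0^+}Q_t(y)\le P(\|\lambda y_0+y\|-\lambda).$$
Both ends tend to $Pf_{y_0}(y)$ as $\lambda\to\infty$. Replacing $y$ by $-y$ gives the same limit from the left. ∎

## 4. Convexity from a Condition on the Slope

The dual $X^*$ is *rotund* if unit vectors $f,g\in X^*$ with $\|f+g\|=2$ must be equal. The convexity criterion of [1] is obtained there by proving that $K$ is almost convex and then quoting a theorem of Vlasov [11]. We keep Vlasov's idea of nested balls and the use of Ekeland's principle in [1], but construct a separating functional directly.

We need Ekeland's principle [5] in this form: if $\psi$ is continuous and bounded above on a non-empty closed subset $S$ of a Banach space, then some $w\in S$ satisfies $\psi(u)-\psi(w)\le\|u-w\|$ for all $u\in S$.

**Theorem 4** ([1, Theorem 14]). *Let $X$ be a Banach space with rotund dual, and let $K$ be a non-empty closed set whose distance function satisfies*
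$$\limsup_{\|h\|\to0}\frac{\phi(w+h)-\phi(w)}{\|h\|}=1\qquad\text{for all }w\notin K.$$
*Then $K$ is convex.*

*Proof.* Fix $x\notin K$, and put $c=\phi(x)$ and $\psi=\phi-c\exp(-\phi)$. Then $\psi\le\phi$ and $\psi(x)>0$. Since $s\mapsto s-c\exp(-s)$ has derivative greater than $1$, each $w\notin K$ admits a $u$ with $\psi(u)-\psi(w)>\|u-w\|$.

The closed sets
$$S(z)=\{w:\|w-z\|\le\psi(w)-\psi(z)\}$$
satisfy $z\in S(z)$, and $S(w)\subset S(z)$ whenever $w\in S(z)$. If $\psi(z)>0$, then $S(z)$ misses $K$. So each $w\in S(z)$ admits a $u$ as above, and this $u$ lies in $S(w)\subset S(z)$. By Ekeland's principle, $\psi$ is unbounded above on $S(z)$.

We may therefore choose $x_0=x$ and $x_{n+1}\in S(x_n)$ with $r_n=\psi(x_n)\to\infty$. For $v\in K$ and $m\le n$,
$$f_{x_n-v}(x_m-v)\ge\|x_n-v\|-\|x_n-x_m\|\ge r_n-(r_n-r_m)=r_m.$$
Hence a weak\* cluster point $g_v$ of $(f_{x_n-v})$ satisfies $\|g_v\|\le1$ and
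$$g_v(x_m-v)\ge r_m\qquad\text{for all }m.\tag{4}$$
The vectors $(x_m-x)/r_m$ lie in the unit ball, and by (4) every $g_v$ tends to $1$ along them. So $\|g_v+g_{v'}\|=2$ for all $v,v'\in K$, and by rotundity all the $g_v$ equal one functional $g$. Taking $m=0$ in (4) gives $g(x-v)\ge r_0>0$ for all $v\in K$. Thus $x$ is not in the convex hull of $K$. ∎
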